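# On the limits of L_p depth classification under selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two unimodal l_p-symmetric populations differ only in location and have equal priors, the maximum L_p depth rule is the Bayes rule. We study how well this rule can be learned in high dimensions when an unknown mechanism records only a fraction α of the observations. We assume that the populations are log-concave with a scatter matrix known up to scale, and that the selection does not change the Bayes rule. Let α = exp(−d^κ) for a small fixed κ > 0, and let the sample size n be at most 1/α. We prove that the minimax excess risk is of order min{1, √(d log d/n)} for 1 ≤ p < 2, and of order min{1, √(d/n)} for every finite p ≥ 2. A single classifier, which chooses p from the data, attains both rates. For n above a fixed power of d, the same rates hold when selection does not depend on the class.

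**Keywords :** Bayes risk, data depth, l_p-symmetry, minimax lower bound, small ball probability, truncation, VC dimension.

## 1 Introduction

A maximum depth classifier assigns an observation to the class in which it is most central (see, e.g., Ghosh and Chaudhuri, 2005). Dutta and Ghosh (2011, 2016) constructed such classifiers from L_p depth, with p estimated from the data, and established their Bayes risk consistency under l_p-symmetry. Their results concern a fixed dimension, and their estimates rely on the symmetry of the training data.

The optimality of the depth rule needs less than this. Suppose that an observation x is recorded with a probability that depends on x, as happens under truncation. The recorded data are no longer symmetric, but the posterior probabilities are unchanged (see, e.g., Zadrozny, 2004), and so is the Bayes rule. In high dimensions the recorded fraction α can easily be very small. Screening on d^κ of the d variables typically leaves a fraction that is exponentially small in d^κ. It is therefore natural to ask how accurate any classifier can be in this situation, and whether the answer depends on p.

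Existing results do not settle this. Work on truncated Gaussian samples assumes a truncation set that is known (Daskalakis *et al.*, 2018) or of limited complexity (Kontonis, Tzamos and Zampetakis, 2019). For distribution-free bounds one needs the VC dimension. For l_p balls it is classical when p = 2 and was found by Despres (2014) when p = ∞, while Bhusal *et al.* (2026) list other exponents as unresolved. For real p, the general bound of Karpinski and Macintyre (1997) is of order d⁴. Discretizing the centres, as in the smoothed analysis of Haghtalab, Roughgarden and Shetty (2020), gives a complexity of order d log(1/α), which is d^{1+κ} here.

In this article, we show that for small κ the correct complexity is d log d when 1 ≤ p < 2, and d when p ≥ 2. Section 2 gives the model and the results. All proofs are in the Appendix.

## 2 Classification from selected observations

Consider two populations in ℝ^d with equal priors and densities f_j(x) = ψ(‖x − μ_j‖_p), j = 1, 2. Here 1 ≤ p < ∞, and ψ is non-increasing and log-concave. A common scatter matrix known up to scale reduces to this case. The maximum L_p depth rule d_B assigns x to class 1 exactly when F_{μ₁,μ₂}(x) < 0, where

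$$F_{a,b}(x)=\|x-a\|_p^p-\|x-b\|_p^p .$$

An observation x from class j is recorded with probability S_j(x). We assume that the overall recording probability ½∫(S₁f₁ + S₂f₂) is at least α. The training sample (X₁,Y₁), …, (X_n,Y_n) and the future observation are independent recorded observations. None of p, ψ, μ_j and S_j is known.

For given p, d and α, let 𝓜 be the set of such distributions for which d_B remains a Bayes rule. It contains the set 𝓜° of all those with S₁ = S₂. The excess risk of a classifier is its expected misclassification rate minus the Bayes risk. We write R_n and R_n° for the minimax excess risks over 𝓜 and 𝓜°, so that R_n° ≤ R_n.

Throughout, c and C denote positive constants that depend only on p, and on κ where it occurs. The dimension d is sufficiently large in terms of the same quantities.

### 2.1 A lower bound for all classifiers

**Theorem 1 :** *Suppose that (log d)² ≤ log(1/α) ≤ d. Put V = d log log(1/α) if 1 ≤ p < 2, and V = d if p ≥ 2. Then, for every n,*

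$$R_n\ge c\min\{1,\sqrt{V/n}\}.$$

*The same bound holds for R_n° when d^C ≤ n ≤ 1/α. Both bounds hold even if p is known and ψ(r) is known to be proportional to exp(−r^p).*

The role of p = 2 can be explained as follows. Take a coordinate in which the two centres nearly agree, and move both of them by δ. After normalization, F changes by about δ at a typical point, but by about δ^{p−1} at a point whose coordinate lies within δ of the centres. The second effect dominates exactly when p < 2. A selection mechanism can then isolate a small group of coordinates and make the class depend on their fine ordering. Our construction assigns coordinates to groups of test points, an idea used by Gillibert, Lachmann and Müllner (2020) for boxes on a torus.

### 2.2 A classifier with an adaptive choice of p

Define

$$t=\log(1/\alpha),\qquad \tau=t^2,\qquad \gamma=e^{-\tau^2},\qquad K=\lceil\gamma^{-3}\rceil .$$

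Split the training sample into two halves. From the first half, compute the mean X̄ and σ̂ = ‖X₁ − X̄‖₂/√d. For each p′ ∈ {1 + k/K : k = 0, 1, …, K²}, minimize the number of errors on this half over the maximum L_{p′} depth rules whose centres a, b satisfy

$$\|a-\bar X\|_2\le\tau^3\hat\sigma,\qquad \|b-\bar X\|_2\le\tau^3\hat\sigma,\qquad \|a-b\|_\infty\ge\gamma\hat\sigma. \tag{1}$$

Also minimize it over all linear rules, including the constant ones. Among these candidates, let d̂ be the one with the fewest errors on the second half. This classifier uses only α and the data.

**Theorem 2 :** *Let p ≥ 1 and α = exp(−d^κ), where 0 < κ ≤ 1/10. For n ≤ 1/α, the excess risk of d̂ is at most C√(d log d/n), uniformly over 𝓜.*

**Theorem 3 :** *For each p ≥ 2 there is κ_p ∈ (0, 1/10] with the following property. If α = exp(−d^κ) with 0 < κ ≤ κ_p, and n ≤ 1/α, then the excess risk of d̂ is at most C√(d/n), uniformly over 𝓜.*

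In these ranges of κ and n, Theorems 1–3 give

$$R_n\asymp\begin{cases}\min\{1,\sqrt{d\log d/n}\}&\text{if }1\le p<2,\\ \min\{1,\sqrt{d/n}\}&\text{if }2\le p<\infty,\end{cases}$$

and R_n° has the same order once n ≥ d^C. So, uniform Bayes risk consistency over 𝓜 is possible exactly when n/(d log d) → ∞ in the first case, and exactly when n/d → ∞ in the second. Not knowing p costs only a constant factor.

The difficulty in Theorem 3 is that the recorded data may lie extremely close to the class boundary, so that no single linear approximation of F suffices. We show that, at every scale, the parameters for which this happens lie near a subspace of low dimension.

Some questions remain open. For p < 2, our bounds match only when log(1/α) is a power of d. We have not found the best κ_p or treated an unknown scatter matrix, and d̂ is not computationally efficient.

## Appendix

Write φ(y) = |y|^p. Let P be the product distribution with density proportional to exp(−‖x‖_p^p), and put Q_j(A) = Pr(X ∈ A, Y = j).

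**Lemma 1 :** Let ψ(r) ∝ exp(−r^p). Consider pairs of centres indexed by ω ∈ Ω, with discriminants F_ω, where log|Ω| ≥ c₀V and V → ∞. Suppose that a probability density λ and a number w > 0 satisfy the following.

(i) λ ≤ f_j/(2α) for j = 1, 2 and all ω.

(ii) ∫(F_ω/w)²λ ≤ 1/c₀ for all ω.

(iii) For ω ≠ ω′, the set {F_ωF_{ω′} < 0, min(|F_ω|, |F_{ω′}|) ≥ c₀w} has λ-probability at least c₀.

Put h = c₁ min{1, √(V/n)}, with c₁ small in terms of c₀. Then R_n ≥ ch. If w = h, then also R_n° ≥ ch.

**Proof of Lemma 1 :** Let X have density λ, and let Pr(Y = 1 | X = x) = 1/{1 + exp(hF_ω(x)/w)}. By (i), this distribution arises from the selection probabilities S_j = 2αλ Pr(Y = j | x)/f_j. Its Bayes rule is d_B. If w = h, then S₁ = S₂, because f₁/f₂ = exp(−F_ω).

The excess risk of a rule is the integral of |tanh(hF_ω/2w)|λ over the set where it differs from d_B. By (iii), a rule can have excess risk below ½c₀ tanh(c₀h/2) for at most one ω. By (ii), the sample has Kullback–Leibler divergence at most nh²/(4c₀) from a sample with purely random labels. By Fano's inequality, a uniformly chosen ω cannot be identified with probability above ½. The result follows. □

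**Proof of Theorem 1 :** We verify the conditions of Lemma 1 for every w ∈ [α^{2/3}, d^{−C}], with c₀ independent of w. This suffices, since h lies in that interval when n is between a large power of d and 1/α.

*The case p ≥ 2.* Take Ω ⊂ {−1,1}^d with log|Ω| ≥ cd and pairwise Hamming distances at least d/4. Put δ = w/√d and μ₂ = −μ₁ = δω. Let λ be P conditioned on [−d,d]^d. Since we may assume δ ≤ d^{−p−1}, we have λ ≤ Cf_j, which gives (i).

Here F_ω(x) = Σω_i g(x_i), where g(y) = φ(y+δ) − φ(y−δ). The variables g(X_i)/δ are independent and symmetric, with variances bounded below and third absolute moments bounded above. This gives (ii).

Write F_ω = U + U′ and F_{ω′} = U − U′, according to the coordinates where ω and ω′ agree or differ. The sums U and U′ are independent. For a large constant A, Chebyshev's inequality gives λ(|U| ≤ Aw) ≥ ½, and the Berry–Esseen theorem gives λ(|U′| ≥ 2Aw) ≥ c. This proves (iii).

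*The case p < 2.* Put q = p − 1 ∈ [0,1), and define

$$\eta=d^{-2/(1-q)},\qquad \delta=(\eta d^{-4})^{1/(1-q)},\qquad \beta=w(\delta\eta)^{-q}.$$

As w ≤ d^{−C}, we may assume β ≤ δη/2. Let N = ⌊c₂t/log d⌋ for a small constant c₂. Then N → ∞ and log N ≥ c log t. From the first d − 1 coordinates, form m = ⌊(d−1)/(2N)⌋ groups, each consisting of N pairs. The number of pairs is D = mN ≥ d/4.

The parameter ω = (π₁, …, π_m) consists of permutations of {1, …, N}. On pair k of group l, put a = δπ_l(k), and let μ₁ and μ₂ have the coordinates (a, a) and (a+β, a−β). Their last coordinates are −1 and 1, and any remaining coordinates are zero. A pair on which x takes the values (y, y′) contributes

$$\int_0^\beta\{\varphi'(y-a-z)-\varphi'(y'-a+z)\}\,dz \tag{2}$$

to F_ω(x). The last coordinate contributes g(x_d) = φ(x_d+1) − φ(x_d−1). Note that g(0) = 0, and 1 ≤ g′ ≤ 6 on [−½, ½].

We generate X from λ, independently of ω, in four steps.

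1. Choose l ∈ {1, …, m}, r ∈ {1, …, N} and e ∈ {−1,1}^N uniformly.
2. On pair k of group l, take y and y′ independent and uniform on δ(r + e_kη[1,2]) and δ(r − e_kη[1,2]).
3. Draw the other coordinates, except the last, independently from the marginal of P conditioned on 1/d ≤ |x_i| ≤ d.
4. Let F₀ be the sum of (2) over the pairs outside group l, computed with a = 0. Take x_d uniform on {z ∈ [−½, ½] : |g(z) + F₀| ≤ w/2}.

Since |F₀| ≤ Cβd² = o(1), the last set is an interval of length at least w/6.

We now evaluate F_ω(X). The pair k in group l with π_l(k) = r contributes a number in e_k w[1,10]. For every other pair in this group, the two arguments in (2) have the same sign, are at least δ/2 in modulus, and differ by at most 5δη. These pairs together contribute at most CNβδ^qη = o(w) in modulus. Outside group l, all arguments are at least 1/(2d) in modulus. So, replacing a by 0 there changes the total by at most Cβδd³ = o(w). Therefore

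$$w/4\le|F_\omega(X)|\le 11w,\qquad \operatorname{sign}F_\omega(X)=e_{\pi_l^{-1}(r)} . \tag{3}$$

This gives (ii).

Regard ω as the word (π_l^{−1}(r))_{l,r} of length D. There are at least (N/e)^D such words, and a Hamming ball of radius D/2 contains at most 2^D N^{D/2} of them. So, there is a set Ω with pairwise distances at least D/2 and log|Ω| ≥ (D/4) log N ≥ cV. By (3), two of its discriminants have opposite signs with probability at least ¼. This gives (iii).

Finally, fix (l, r, e), and let Π(x) be the product of the marginal densities of P over the coordinates in step 3. The conditional density of X is at most C(δη)^{−2N}w^{−1}Π(x). On its support, f_j ≥ c^{2N+2}Π(x), because the centres are O(δN) in those coordinates and δNd² ≤ 1. Hence λ ≤ exp(CN log d)w^{−1}f_j. For small c₂ and w ≥ α^{2/3}, this gives (i). □

From now on, t = d^κ with κ ≤ 1/10, and ζ = γ². We may assume that each half of the sample has at least d observations, and we use n for the size of a half.

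**Lemma 2 :** After a change of scale, there are sets A_j with Q_j(A_j^c) ≤ α³/2 such that, for x ∈ A_j,

$$\|x-\mu_j\|_\infty\le\tau,\qquad \|x-\mu_j\|_2\ge c\sqrt d,$$

and Q_j ≤ ½e^τP(· − μ_j) on A_j.

**Proof of Lemma 2 :** Take ψ upper semicontinuous, let r₀ maximize r^dψ(r), and rescale so that r₀^p = d/p. Under f_j, the variable log(‖X − μ_j‖_p/r₀) has a density k(v) ∝ e^{dv}ψ(r₀e^v). Monotonicity of ψ gives k(v) ≥ k(0)e^{dv} for v ≤ 0, so k(0) ≤ d. Also, d/r₀ is a subgradient of −log ψ at r₀. Therefore

$$k(v)\le d\exp\{-d(e^v-1-v)\}.$$

For a large constant C₀, the event |v| > C₀√(t/d) thus has f_j-probability at most e^{−5t}.

Under P(· − μ_j), the corresponding density is k_*(0) exp{−(d/p)(e^{pv} − 1 − pv)}, with k_*(0) ≥ 1. Outside the event above, the density of f_j with respect to P(· − μ_j) is therefore at most de^{Ct}. Moreover, P(‖X‖_∞ > τ) ≤ Cde^{−τ} and P(‖X‖₂ < c√d) ≤ e^{−cd}. Now use Q_j ≤ f_j/(2α) and τ = t². □

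Conditioning on X ∈ A_Y changes the law of the sample by at most α² in total variation, and it changes each error rate by at most α³. So, we assume that Q_j is supported on A_j and that Q_j ≤ e^τP(· − μ_j), and we compare d̂ with d_B.

When working with one class j, we put the origin at μ_j and write Q = Q_j and Q_n(A) = n^{−1}#{k : X_k ∈ A, Y_k = j}. Thus

$$Q\le e^\tau P,\qquad Q(\mathbb R^d)\le1,\qquad \operatorname{supp}Q\subset[-\tau,\tau]^d. \tag{4}$$

We use two standard bounds (see, e.g., Giné and Koltchinskii, 2006). Over a class of sets of VC dimension at most v,

$$E\sup|Q_n-Q|\le C\sqrt{v/n}. \tag{5}$$

If all these sets have Q-measure at most ε ≤ ½, then

$$E\sup|Q_n-Q|\le C\Big\{\sqrt{\varepsilon v\log(1/\varepsilon)/n}+v\log(1/\varepsilon)/n\Big\}. \tag{6}$$

For the symmetrization, contraction, chaining and concentration inequalities used below, see Boucheron, Lugosi and Massart (2013).

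**Lemma 3 :** Let p > 1, a ≠ b and ‖a‖_∞, ‖b‖_∞ ≤ τ⁵. Then

$$Q(|F_{a,b}|\le y\|a-b\|_\infty)\le Ce^\tau(\tau^5y)^{1/(p+1)}.$$

In particular, this is at most α if y ≤ γ^c for a fixed c > 0.

**Proof of Lemma 3 :** Choose i with |a_i − b_i| = ‖a − b‖_∞, and put m̄ = (a_i + b_i)/2. The function F_{a,b} is monotone in x_i. For |x_i| ≤ τ,

$$\Big|\frac{\partial F_{a,b}}{\partial x_i}\Big|=\Big|\int_{a_i}^{b_i}\varphi''(x_i-m)\,dm\Big|\ge c\tau^{-5}\|a-b\|_\infty\min\{1,|x_i-\bar m|\}^p .$$

Given the other coordinates, the event therefore confines x_i to an interval whose length ℓ satisfies min(1,ℓ)^{p+1} ≤ Cτ⁵y. The marginal density of P is bounded, so (4) gives the result. □

**Proof of Theorem 2 :** By Hoeffding's inequality, the final selection costs at most C√(log K/n) ≤ C√(d/n). So, it is enough to find one good candidate.

*Locating the centres.* For a unit vector u, Bernstein's inequality and (4) give Q_j(|⟨u, x − μ_j⟩| > y) ≤ 2e^{τ−cy}. If ‖μ₁ − μ₂‖₂ > τ², the perpendicular bisector of the centres therefore has error rate at most α. If μ₁ = μ₂, then d_B is constant. In both cases, (5) shows that the linear candidate has excess risk at most C√(d/n).

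In the remaining case, the same tail bound gives ‖EX − μ_j‖₂ ≤ τ² + Cτ, and E‖X̄ − EX‖₂² ≤ Cdτ²/n. So, outside an event of probability at most √(d/n), we have ‖X̄ − μ_j‖₂ ≤ 3τ² and c ≤ σ̂ ≤ Cτ. Every pair allowed by (1) then belongs to the non-random set

$$\mathcal A=\{(a,b):\ \|a-\mu_j\|_2,\|b-\mu_j\|_2\le\tau^5\ (j=1,2),\ \ \|a-b\|_\infty\ge c\gamma\}.$$

If ‖μ₂ − μ₁‖_∞ ≥ τ²γ, put μ₂′ = μ₂. Otherwise, obtain μ₂′ by stretching μ₂ − μ₁ until this norm equals τ²γ. The pair (μ₁, μ₂′) satisfies (1).

Stretching changes the rule with probability at most Cα. Indeed, for p > 1, both normalized discriminants F_{μ₁,b}/‖b − μ₁‖_∞ are within Cdτ^p(τ²γ)^{min(1,p−1)} of the same function Σu_iφ′(x_i − μ_{1i}), where u = (μ₂ − μ₁)/‖μ₂ − μ₁‖_∞. So Lemma 3 applies. For p = 1, they are equal unless some x_i is within τ²γ of μ_{1i}, and this has probability at most Ce^τdτ²γ.

*Reduction to uniform convergence.* Let p′ be the grid point nearest to p. Suppose first that p > 1. For (a,b) ∈ 𝒜, the discriminants with exponents p′ and p differ by at most ζ on the support of Q. By Lemma 3,

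$$Q(|F_{a,b}|\le4\zeta)\le\alpha . \tag{7}$$

Suppose that each F_{a,b}, (a,b) ∈ 𝒜, is approximated within ζ on this support by some function F̃. The region that the L_{p′} rule assigns to class 1 then lies between {F̃ < −2ζ} and {F̃ < 2ζ}. By (7), these two sets differ in measure by at most α. Hence the candidate with exponent p′ has excess risk at most

$$C\sqrt{d/n}+2\sum_{j=1}^2E\sup_{\tilde F,\pm}\big|(Q_n-Q)(\tilde F<\pm2\zeta)\big| . \tag{8}$$

For p = 1 we have p′ = 1, and (8) holds with the sets {F_{a,b} < 0} themselves.

*Counting.* On [−2τ⁵, 2τ⁵], approximate φ within ζ/(2d) by a function with O(τ²) polynomial pieces of degree O(τ²). One can use zero near the origin and Taylor polynomials on dyadic intervals elsewhere. Substitute this function for φ to define F̃. For p = 1, keep φ itself.

We count as in Bartlett, Maiorov and Meir (1998). Given m points, cut each of the 2d parameter axes into O(τ²m) intervals so that, on each resulting box, the m values of F̃ are polynomials in (a,b). Now m ≥ k polynomials of degree at most ℓ in k variables have at most (8eℓm/k)^k sign vectors (Goldberg and Jerrum, 1995). So, if the points are shattered, then 2^m ≤ (Cτ²m)^{4d}. The VC dimension is therefore at most Cd log d, and (5) and (8) complete the proof. □

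For the next three lemmas, let p > 2. Define Φ(x) ∈ ℝ^{2d+1} to have the coordinates 1, φ′(x_i) and φ″(x_i) − E_Pφ″(X_i), for i = 1, …, d. The following lemma adapts the Fourier and Brascamp–Lieb argument of Rudelson and Vershynin (2015).

**Lemma 4 :** There is ν ∈ (0, ½] such that, for every k-dimensional subspace E of ℝ^{2d+1} and every Λ > 0, the orthogonal projection Π_E satisfies

$$P(\|\Pi_E\Phi\|_2\le\sqrt k/\Lambda)\le e^{k/2}(C\Lambda^{-\nu})^{k-1}.$$

**Proof of Lemma 4 :** Let χ be the characteristic function of (φ′(X₁), φ″(X₁)) under P. We first show that

$$|\chi(\xi)|\le(1+\|\xi\|_2^2)^{-\nu}. \tag{9}$$

On either half-line, the derivative of the phase has the form z^{p−3}(Az + B), z > 0, with |A| + |B| ≍ ‖ξ‖₂. It has at most one turning point. For small η, restrict z to [η, 1/η] and remove the η-neighbourhood of the root of Az + B. This discards probability at most Cη. On what remains, the derivative is at least cη^{p+2}‖ξ‖₂ in modulus. Integration by parts gives |χ(ξ)| ≤ Cη + C/(η^{p+2}‖ξ‖₂), and hence |χ(ξ)| ≤ C‖ξ‖₂^{−1/(p+3)}.

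Every non-trivial linear combination of the two variables has a continuous distribution. So |χ| < 1 away from the origin, and |χ(ξ)| ≤ 1 − c‖ξ‖₂² near it. Together, these facts prove (9) for small ν.

Let g be a standard Gaussian vector in E. By independence and (9),

$$E_P\,e^{-\Lambda^2\|\Pi_E\Phi\|_2^2/2}=E_gE_P\,e^{i\Lambda\langle g,\Phi\rangle}\le E_g\prod_{r=1}^{2d}(1+\Lambda^2g_r^2)^{-\nu/2},$$

where the index r = 0 of the constant coordinate is omitted. Write g_r = √c_r ⟨g, w_r⟩, with w_r a unit vector in E. Then 0 ≤ c_r ≤ 1, Σ_{r≥0} c_r w_r w_r^T is the identity on E, and Σ_{r≥1} c_r ≥ k − 1.

In this setting, the geometric Brascamp–Lieb inequality (Ball, 1989) gives E∏_r h_r(⟨g,w_r⟩)^{c_r} ≤ ∏_r {Eh_r(Z)}^{c_r} for non-negative h_r and standard normal Z. Since 1 + c_r y ≥ (1+y)^{c_r} for y ≥ 0, the last display is at most

$$\{E(1+\Lambda^2Z^2)^{-\nu/2}\}^{k-1}\le(C\Lambda^{-\nu})^{k-1}.$$

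Markov's inequality completes the proof. □

Now put q = min(1, p−2), L = τ^{6/ν} and ρ = (Lτ^{p+2})^{−1/q}. Let Θ ⊂ ℝ^{2d+1} consist of the vectors θ = (θ₀, θ₁, …, θ_d) with |θ₀| ≤ d and

$$\theta_i=\big(b_i-a_i,\ (a_i^2-b_i^2)/2\big),\qquad |a_i|,|b_i|\le\rho .$$

The vector θ_i determines g_i(y) = φ(y − a_i) − φ(y − b_i). Define

$$G_\theta(x)=\theta_0+\sum_{i=1}^d\{g_i(x_i)-E_Pg_i\},$$

and let B(θ′,s) = {θ ∈ Θ : ‖θ − θ′‖₂ ≤ s}.

**Lemma 5 :** Fix θ′ ∈ Θ and s > 0, and put D_θ = G_θ − G_{θ′} − ⟨θ − θ′, Φ⟩. Then

$$\sup_{\theta\in B(\theta',s)}Q(|D_\theta|>s/L)\le1/\tau,\qquad E\sup_{\theta\in B(\theta',s)}Q_n(|D_\theta|>s/L)\le1/\tau .$$

**Proof of Lemma 5 :** Let e(y,m) be φ′(y−m) − φ′(y) + mφ″(y), centred in y under P. Then

$$G_\theta(x)=\langle\theta,\Phi(x)\rangle+\sum_i\int_{a_i}^{b_i}e(x_i,m)\,dm .$$

Both e and ∂_m e vanish at m = 0, and for |m|, |m′| ≤ 1,

$$|\partial_me(y,m)-\partial_me(y,m')|\le C(1+|y|)^p|m-m'|^q. \tag{10}$$

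For any C¹ function k on [−ρ,ρ] with k(0) = 0, we claim that

$$\Big|\int_{a_i}^{b_i}k-\int_{a_i'}^{b_i'}k\Big|\le4\sup|k'|\ \|\theta_i-\theta_i'\|_2. \tag{11}$$

Write θ_i = (u,v), where v = −um̄ and m̄ is the midpoint of a_i and b_i. The first integral equals u∫_{−1/2}^{1/2}k(m̄ + zu)dz. So, the left side of (11) is at most

$$\sup|k'|\,\{\rho|u-u'|+|u'||\bar m-\bar m'|+|u'||u-u'|/2\}.$$

Since |u′| ≤ 2ρ and |u′||m̄ − m̄′| ≤ ρ|u − u′| + |v − v′|, the claim follows.

By (10) and (11), D_θ is under P a sum of independent centred terms, the i-th of which has sub-exponential norm at most Cρ^q‖θ_i − θ_i′‖₂. Bernstein's inequality and (4) give

$$\int|D_\theta|\,dQ\le C\tau\rho^qs\le Cs/(L\tau^2).$$

This proves the first assertion.

For the second, let ε₁, …, ε_n be random signs, and put

$$Z_i=\sup_{|m|\le\rho}\Big|\frac1n\sum_{l=1}^n\varepsilon_l\,I(Y_l=j)\,\partial_me(X_{li},m)\Big| .$$

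Given the data, (10) shows that this process has sub-Gaussian increments of scale Cτ^p|m − m′|^q/√n. Chaining gives EZ_i² ≤ Cτ^{2p}ρ^{2q}/n. Applying (11) to the signed averages, and then the Cauchy–Schwarz inequality, we get

$$E\sup_{\theta\in B(\theta',s)}\Big|\frac1n\sum_l\varepsilon_lI(Y_l=j)D_\theta(X_l)\Big|\le4s\Big(\sum_iEZ_i^2\Big)^{1/2}\le Cs\tau^p\rho^q\sqrt{d/n}\le\frac{Cs}{L\tau^2}.$$

Symmetrization and contraction, applied to min(1, L|D_θ|/s), complete the proof. □

For θ ∈ B(θ′,s) and a fixed measurable function W, put

$$H_\theta=W+G_{\theta'}+\langle\theta-\theta',\Phi\rangle .$$

We call the set of θ ∈ B(θ′,s) with Q(|H_θ| ≤ s/L) ≤ 2/τ the *cell* of this ball. Its other points are called *exceptional*.

**Lemma 6 :** The set Θ_W = {θ ∈ Θ : Q(|W + G_θ| ≤ ζ) ≤ 1/τ} is covered by at most exp(Cτ⁴) cells.

**Proof of Lemma 6 :** Put k = ⌈τ⌉ and M = ⌈(2k+1)τ⌉. We first show that the exceptional points of B(θ′,s) lie within s/8 of an affine subspace of dimension less than M.

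If not, we can choose M exceptional points, each after the first at distance more than s/8 from the affine hull of its predecessors. Each of the M events {|H_θ| ≤ s/L} has measure above 2/τ. So, the set on which at least M/τ ≥ 2k+1 of them occur has measure at least 1/τ. Hence some 2k+1 of them, with parameters θ⁰, …, θ^{2k} in their original order, have an intersection I with

$$Q(I)\ge\tau^{-1}M^{-(2k+1)}. \tag{12}$$

Let T be the matrix with rows (θ^r − θ⁰)/s, r = 1, …, 2k, and singular values σ₁ ≥ … ≥ σ_{2k}. By construction, ∏σ_r ≥ 8^{−2k} and Σσ_r² ≤ 8k. The second inequality gives σ₁⋯σ_k ≤ 8^{k/2}, and the first then gives σ_k ≥ 8^{−3}.

On I we have ‖TΦ‖₂ ≤ 2√(2k)/L. If E is the span of the first k right singular vectors, it follows that ‖Π_EΦ‖₂ ≤ C√k/L on I. By Lemma 4 and (4),

$$Q(I)\le e^{\tau+k/2}(C\tau^{-6})^{k-1}.$$

Since M ≤ Cτ², this contradicts (12) for large τ.

By a volume bound in the affine subspace, the exceptional points are covered by 17^M balls of radius s/4. They are therefore covered by as many balls of radius s/2 with centres in Θ. Start from Θ = B(0, 2d), keep its cell, and repeat the construction in each of the smaller balls. After O(τ²) steps, 2s/L ≤ ζ. For θ ∈ Θ_W, Lemma 5 then gives

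$$Q(|H_\theta|\le s/L)\le Q(|W+G_\theta|\le\zeta)+1/\tau\le2/\tau .$$

So, no point of Θ_W is exceptional at this stage. The number of cells used is at most exp(CMτ²) ≤ exp(Cτ⁴). □

**Proof of Theorem 3 :** For p = 2, the rule d_B is linear, and the linear candidate suffices. For p > 2, we bound the suprema in (8), one class at a time.

For (a,b) ∈ 𝒜, at most 2τ^{10}/ρ² coordinates satisfy max(|a_i|, |b_i|) > ρ. Round these a_i and b_i to multiples of γ³, and let W be their total contribution to the discriminant after rounding. There are at most exp(Cτ^{12}/ρ²) possible functions W.

The other coordinates contribute a function of the form G_θ. So F_{a,b} is within ζ of a function F̃ = W + G_θ on the support of Q. By (7), the functions F̃ ± 2ζ are of the form W + G_θ with θ ∈ Θ_W.

Apply Lemma 6 to every W. The logarithm of the total number of cells is at most a power of τ that depends only on p. Since τ = d^{2κ}, we can choose κ_p so that there are at most e^d cells.

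In a cell, the sets {W + G_θ < 0} and {H_θ < 0} differ only within

$$\{|H_\theta|\le s/L\}\cup\{|D_\theta|>s/L\}, \tag{13}$$

which has Q-measure at most 3/τ. Each H_θ is a fixed function plus a member of a linear space of dimension 2d + 1. So, the sets {H_θ < 0} and {|H_θ| ≤ s/L} form classes of VC dimension O(d). By (5) and Lemma 5,

$$E\sup_{\theta\in\text{cell}}\big|(Q_n-Q)(W+G_\theta<0)\big|\le C\sqrt{d/n}+C/\tau .$$

Changing one observation changes this supremum by at most 1/n. By the bounded differences inequality, taking the maximum over e^d cells adds at most C√(d/n). In view of (8), this proves the theorem for n ≤ dτ².

Now let n > dτ². The sets {H_θ < 0} from all the cells form a union ℋ of at most e^d classes of VC dimension O(d). By Sauer's lemma, ℋ also has VC dimension O(d). In (8), use the piecewise polynomial functions F̃ from the proof of Theorem 2. By (7) and (13), each set U = {F̃ < ±2ζ} differs from some U′ ∈ ℋ by Q-measure at most C/τ. We have

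$$(Q_n-Q)(U)=(Q_n-Q)(U')+(Q_n-Q)(U\setminus U')-(Q_n-Q)(U'\setminus U).$$

By (5), the first term has expected supremum at most C√(d/n). The sets in the other two terms form a class of VC dimension O(d log d), and they have measure at most C/τ. By (6), their contribution is at most

$$C\Big\{\sqrt{\frac{d\log^2d}{\tau n}}+\frac{d\log^2d}{n}\Big\}\le C\sqrt{d/n},$$

because τ ≥ log²d and n > dτ². □

## References

[1] Ball, K. (1989) Volumes of sections of cubes and related problems. *Lecture Notes in Math.*, **1376**, 251-260.

[2] Bartlett, P. L., Maiorov, V. and Meir, R. (1998) Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, **10**, 2159-2173.

[3] Bhusal, G., Do, D., Merkurjev, E., Miller, K. and Wojtowytsch, S. (2026) VC-dimension of distance-ball classifiers in geometric machine learning. *arXiv:2611.13337*.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford Univ. Press, Oxford.

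[5] Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018) Efficient statistics, in high dimensions, from truncated samples. *Proc. 59th IEEE Symp. Found. Comput. Sci.*

[6] Despres, C. J. J. (2014) The Vapnik-Chervonenkis dimension of cubes in ℝ^d. *arXiv:1412.6612*.

[7] Dutta, S. and Ghosh, A. K. (2011) On classification based on L_p depth with an adaptive choice of p. *Technical report*, Indian Statistical Institute, Kolkata.

[8] Dutta, S. and Ghosh, A. K. (2016) On affine invariant L_p depth classifiers based on an adaptive choice of p. *arXiv:1611.05668*.

[9] Ghosh, A. K. and Chaudhuri, P. (2005) On maximum depth and related classifiers. *Scand. J. Statist.*, **32**, 327-350.

[10] Gillibert, P., Lachmann, T. and Müllner, C. (2020) The VC-dimension of axis-parallel boxes on the torus. *arXiv:2004.13861*.

[11] Giné, E. and Koltchinskii, V. (2006) Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, **34**, 1143-1216.

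[12] Goldberg, P. W. and Jerrum, M. R. (1995) Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, **18**, 131-148.

[13] Haghtalab, N., Roughgarden, T. and Shetty, A. (2020) Smoothed analysis of online and differentially private learning. *Adv. Neural Inf. Process. Syst.*, **33**.

[14] Karpinski, M. and Macintyre, A. (1997) Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, **54**, 169-176.

[15] Kontonis, V., Tzamos, C. and Zampetakis, M. (2019) Efficient truncated statistics with unknown truncation. *Proc. 60th IEEE Symp. Found. Comput. Sci.*

[16] Rudelson, M. and Vershynin, R. (2015) Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, **2015**, 9594-9617.

[17] Zadrozny, B. (2004) Learning and evaluating classifiers under sample selection bias. *Proc. 21st Int. Conf. Machine Learning*.
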